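# A Counting Proof of the Performance Guarantee for POOL

Claude

*Autonomous unpublished manuscript*

## 1 Greedy Selection of Peptides

### 1.1 Problem Formulation

We begin with the setting of Peptide Optimization with Optimal Learning (POOL), as described in [7]. Let $E$ be a finite set of peptides. Each $e\in E$ has a known fitness $f(e)$ and a random label $y(e)\in\{0,1\}$, which equals 1 when $e$ is a "hit". The labels may have any joint distribution. An experiment tests a batch of at most $k$ peptides, where $1\le k\le |E|$, in search of a hit whose fitness exceeds a benchmark $b$. The batch size is written both $M$ and $k$ in [7].

Theorem 1 of [7] compares a greedily chosen batch with the best possible one. We prove it in full by counting successful batches, without using submodularity, marginal gains or conditional probabilities. No cited result is used in the proof.

Sect. 1.2 defines the objective; Sect. 1.3 states and proves the guarantee; Sect. 1.4 compares the proof with earlier ones and gives an example in which the count is exact.

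### 1.2 Probability-of-improvement

Say that a set $S\subseteq E$ *succeeds* if it contains a peptide $e$ with $y(e)=1$ and $f(e)>b$. The objective in [7], a criterion going back to Kushner [5], is

$$\mathrm{PI}(S)=\mathbb P\Big(\max_{e\in S,\ y(e)=1}f(e)>b\Big)=\mathbb P(S\text{ succeeds}),$$

where an empty maximum is $-\infty$. The empty set never succeeds, and a superset of a successful set always does. Thus $\mathrm{PI}(\emptyset)=0$ and $\mathrm{PI}$ is non-decreasing.

### 1.3 Greedy Algorithm and Its Performance Guarantee

The greedy algorithm starts from $S_0=\emptyset$. For $i=0,\dots,k-1$, it forms $S_{i+1}$ by adding to $S_i$ a peptide $e\notin S_i$ that maximizes $\mathrm{PI}(S_i\cup\{e\})$. Ties are broken arbitrarily.

**Theorem 1.** Every run of the greedy algorithm satisfies

$$\mathrm{PI}(S_k)\ \ge\ \Big[1-\Big(\frac{k-1}{k}\Big)^{k}\Big]\max_{S\subseteq E,\ |S|\le k}\mathrm{PI}(S),$$

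and the factor in brackets is at least $1-\exp(-1)$.

The proof rests on one count.

**Lemma 1.** If $S,O\subseteq E$ and $|O|=k$, then

$$\sum_{e\in O}\mathrm{PI}(S\cup\{e\})\ \ge\ \mathrm{PI}(O)+(k-1)\,\mathrm{PI}(S). \tag{1}$$

*Proof.* Let $N$ be the number of $e\in O$ for which $S\cup\{e\}$ succeeds. If $S$ succeeds, then $N=k$. If $O$ succeeds, then $N\ge1$. So for every outcome,

$$N\ \ge\ \mathbf 1\{O\text{ succeeds}\}+(k-1)\,\mathbf 1\{S\text{ succeeds}\}. \tag{2}$$

Take expectations. $\square$

*Proof of Theorem 1.* Let $O$ be an optimal batch, enlarged if necessary to size $k$, and put $q=1-1/k$. Apply (1) with $S=S_i$. Each term on the left is at most $\mathrm{PI}(S_{i+1})$: by the greedy rule if $e\notin S_i$, and because $S_i\subseteq S_{i+1}$ otherwise. Dividing by $k$,

$$\mathrm{PI}(S_{i+1})\ \ge\ \tfrac1k\,\mathrm{PI}(O)+q\,\mathrm{PI}(S_i). \tag{3}$$

Starting from $\mathrm{PI}(S_0)=0$, we apply (3) $k$ times and obtain

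$$\mathrm{PI}(S_k)\ \ge\ \tfrac1k\,(1+q+\dots+q^{k-1})\,\mathrm{PI}(O)=(1-q^k)\,\mathrm{PI}(O).$$

Finally, $0\le q\le\exp(-1/k)$ gives $q^k\le\exp(-1)$. $\square$

**Remark.** The same argument covers expected improvement. Give each peptide an integrable random score $Z(e)\ge0$, and let $Z(S)$ be the largest score in $S$, with $Z(\emptyset)=0$. In the sum $\sum_{e\in O}Z(S\cup\{e\})$, the term for a best member of $O$ is at least $Z(O)$, and the other $k-1$ terms are each at least $Z(S)$. Hence (1), and with it Theorem 1, holds for $\mathbb E[Z(S)]$ in place of $\mathrm{PI}(S)$. This recovers the greedy bound for facility location with non-negative benefits, due to Cornuéjols, Fisher and Nemhauser [2].

### 1.4 How Counting Simplifies the Analysis

The proof in [7] verifies by conditioning that $\mathrm{PI}$ is non-decreasing and submodular, and then quotes the theorem of Nemhauser, Wolsey and Fisher [6]. The usual proof of that theorem orders $O\setminus S$, writes the gain from adding $O$ as a telescoping sum, bounds each term by submodularity, and solves a recurrence. Chakrabarty and Cote [1] give a concise account, as well as an alternative by linear programming duality. Of these steps, only the recurrence remains in Sect. 1.3.

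The simplest earlier proof we know is the direct analysis of maximum coverage; see Hochbaum and Pathria [4], or [3] for a current presentation. Writing $U(S)$ for the event that $S$ succeeds, it runs as follows:

$$\begin{aligned}
\mathrm{PI}(O)-\mathrm{PI}(S_i)
&\le \mathbb P\big(U(O)\setminus U(S_i)\big) &&\text{(pass to the uncovered part)}\\
&\le \sum_{e\in O}\mathbb P\big(U(\{e\})\setminus U(S_i)\big) &&\text{(union bound)}\\
&= \sum_{e\in O}\big[\mathrm{PI}(S_i\cup\{e\})-\mathrm{PI}(S_i)\big] &&\text{(identify marginal gains)}\\
&\le k\,\big[\mathrm{PI}(S_{i+1})-\mathrm{PI}(S_i)\big] &&\text{(greedy rule)}.
\end{aligned}$$

One then rearranges this into a contraction of the gap $\mathrm{PI}(O)-\mathrm{PI}(S_i)$ and iterates.

The count (2) replaces the first three lines and the rearrangement. It bounds the quantities $\mathrm{PI}(S_i\cup\{e\})$ that the algorithm itself compares, so the uncovered events, the marginal gains and the gap never have to be introduced.

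The saving over [3, 4] is modest, because that proof is already short, and we do not claim a different overall strategy. After rearrangement, (1) is a case of an inequality from [6], restated in [1, Claim 1]. The recurrence (3) and its solution are classical [1, Claim 2]. Comparing the greedy choice with an average over an optimal solution is also standard; see Young [8]. What we add is the direct derivation of (1) from (2). We have not seen the analysis written this way, though so elementary a count may be folklore.

A small example shows that the count can be exact. It is a probabilistic form of the standard tight instance for maximum coverage. Let $D_0,D_1,\dots,D_k$ be independent and uniform on $\{1,\dots,k\}$. Take $2k$ peptides $A_1,\dots,A_k,B_1,\dots,B_k$, all with fitness above $b$. Let $A_j$ be a hit exactly when $D_0=j$, and let $B_j$ be a hit exactly when $D_j=1$.

The batch $O=\{A_1,\dots,A_k\}$ always contains exactly one hit, so $\mathrm{PI}(O)=1$ and (2) is an equality for every $S$ and every outcome. Once $B_1,\dots,B_i$ have been chosen, each remaining peptide is a hit with probability $1/k$, independently of the chosen ones. All candidates therefore tie, and the algorithm may take $B_{i+1}$ next. This run ends with $\mathrm{PI}(S_k)=1-(1-1/k)^k$, so the factor in Theorem 1 cannot be improved for any $k$.

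## References

[1] D. Chakrabarty and L. Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.

[2] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

[3] M. Dinitz. Set cover and max $k$-cover. Lecture notes for Approximation Algorithms (601.435/635), Johns Hopkins University, January 29, 2026.

[4] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 45(6):615–627, 1998.

[5] H. J. Kushner. A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *Journal of Basic Engineering*, 86(1):97–106, 1964.

[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

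[7] Supporting Information for "Optimal Learning for Discovering and Optimizing Enzymatic Peptide Substrates". Manuscript, November 30, 2016.

[8] N. E. Young. MaxCoverageByGreedy. Course notes for CS 260, University of California, Riverside, 2004.
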